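# On Data-Aware Global Explanations over a Shared Network: One Small Pattern Always Suffices

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A data-aware global explanation of a graph neural network (GNN) is a subgraph that occurs in one class and not in the other. This looks unattainable when both classes live on the same network and differ only in the probabilities of their edge labels, because an explanation can neither count nor name a location. We prove that it is attainable on every large connected network. Suppose the network has $n$ nodes and maximum degree $\Delta$, and some label has probability $q$ in the target class and $p<q$ in the other. Then a single connected pattern with at most $(1+\varepsilon)\log_{1/p}n+O(\Delta)$ edges occurs in the target class with probability at least $1-\varepsilon$, and in the other class with probability at most $\varepsilon$. No symmetry, expansion or degree bound is assumed. Both terms are necessary, and the coefficient of the logarithm is optimal for $p\le 1/2$. Consequently, every growing sequence of connected graphs has connected subgraphs whose appearance under percolation has a sharp threshold at any prescribed probability.

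## 1 INTRODUCTION

Model-level explainers summarize a class predicted by a GNN with a few small graphs [13, 18]. Lv and Chen [12] require these graphs to be *data-aware*. Besides receiving a high score from the model, a pattern should have large *support*, meaning that it occurs in many instances of its class. It should also have small *denial*, meaning that it occurs in few other instances. Their DAG-Explainer selects a short list of such patterns from mined candidates.

Selection can only succeed if good candidates exist, and one of their experiments casts doubt on this. In their Highschool dataset, derived from [15], epidemics with transmission probabilities $0.2$ and $0.8$ run on contact networks. Lv and Chen attribute the weaker data-awareness on this dataset to two facts: the classes have the same topology, and small substructures are frequent in both. This raises the question we study.

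> *If two classes share a network and differ only in how its edges are labeled, must a data-aware explanation exist, and how large must it be?*

We isolate the question in an idealized model. The network is arbitrary, and each edge is independently *red* with probability $q$ in the target class and $p<q$ in the other. Counting red edges classifies almost perfectly. An explanation, however, only reports whether some copy of it occurs somewhere. The obvious choices fail in three ways.

**Case 1. The pattern is too small.** On a long cycle, every labeled path of bounded length occurs in both classes with probability tending to one.

**Case 2. The pattern is too flexible.** On a cycle, a red path of suitable logarithmic length works, by the Erdős–Rényi law for runs [7]. On a large complete graph, both classes contain red paths of every possible length with high probability.

**Case 3. The pattern is too rare.** Attach one triangle to a long path, and let $p=0.2$ and $q=0.8$. The red triangle has probability only $0.008$ in the other class. But no pattern containing it has probability above $0.512$ in the target class.

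An arbitrary network can combine these obstacles at many scales. Moreover, adding one edge to a pattern may destroy almost all of its copies, so its size cannot simply be tuned. We overcome this by growing a pattern whose relevant copies use *every* network edge at their inner nodes. Such copies have almost no freedom. Our contributions are as follows.

- We prove that on every large connected network, one connected all-red pattern with at most $(1+\varepsilon)\log_{1/p}n+O(\Delta)$ edges separates the classes with error at most $\varepsilon$ (Theorem 2.7).
- We show that this pattern is data-aware for every accurate GNN at once, and is recognized by the Bayes-optimal GNN (Corollary 2.8).
- We give matching lower bounds. For the probabilities $0.2$ and $0.8$, the optimal size is $(1+o(1))\log_5 n$ on every connected vertex-transitive network of degree $o(\log n)$.
- We show that if the dataset mixes $J$ networks equally, the fraction of a class that can always be explained with negligible denial is $1/J$.

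## 2 DATA-AWARE EXPLANATIONS ON A SHARED NETWORK

### 2.1 Preliminaries

A *network* is a finite simple graph $H$ with $n$ nodes and maximum degree $\Delta$. An *instance* $g$ is $H$ with its edges labeled from a finite alphabet $\Sigma$. There are two equally likely classes. In class $c\in\{0,1\}$ the labels are independent with law $\mu_c$, where $\mu_0\ne\mu_1$ and both laws have full support. We write $\Pr_c$ for the law of class $c$.

A *pattern* $s$ is a connected edge-labeled graph, and $|s|$ is its number of edges. We write $s\sqsubseteq g$ if $g$ has a subgraph, not necessarily induced, that is isomorphic to $s$ with labels preserved.

**Definition 2.1.** A pattern $s$ is *$\varepsilon$-discriminative* for class 1 if $\Pr_1[s\sqsubseteq g]\ge 1-\varepsilon$ and $\Pr_0[s\sqsubseteq g]\le\varepsilon$.

Since $\mu_0\neq\mu_1$, some label, called *red*, has $p=\mu_0(\text{red})<q=\mu_1(\text{red})$. Class 0 is treated symmetrically with another label. Let $\mathbb P_\theta$ make each edge of $H$ red independently with probability $\theta$. For an unlabeled graph $F$, let $\mathbb P_\theta(F)$ be the probability that $H$ contains an all-red copy of $F$.

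For the rest of this section, fix $0<p<q<1$, $\varepsilon\in(0,1)$ and an integer $J\geq1$. Choose $r\in(p,q)$ and a positive integer $R$ such that

$$\ln\frac1r-\frac{\ln 4}{R}\ \ge\ \frac{\ln(1/p)}{1+\varepsilon}.\tag{1}$$

We then take a large integer $\Delta_0\ge 2/r$, depending only on $p,q,r,\varepsilon$, and finally a large constant $n_0$. We assume that $H$ has at most $J$ components, each with at least $n_0$ nodes. The main case is $J=1$.

### 2.2 Properties of a Good Seed

The explanation grows from a connected graph $F_0$, the *seed*. A *site* is a subgraph of $H$ isomorphic to $F_0$. Let $m$ be the largest number of sites that contain one node. We need three properties.

**Property 1.** *The seed is abundant:* there are at least $r^{-|F_0|}$ sites.

**Property 2.** *The sites are spread out:* $m\le (q/r)^{|F_0|/2}$.

**Property 3.** *The seed has bounded size:* if $\Delta>\Delta_0$, it is a single node. Otherwise $\Delta_0\le|F_0|\le C_0$, where $C_0$ depends only on $q,r,\Delta_0$.

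**Lemma 2.2.** *If $n_0$ is large enough, a seed with Properties 1–3 exists.*

For $\Delta>\Delta_0$ this is immediate. The bounded-degree case is proved in Section 6.1. Properties 2 and 3 imply that $m$ is bounded by a constant.

### 2.3 The Mass Function

A *state* is a pair $(F,D)$. Here $F\supseteq F_0$ is a connected graph whose nodes are listed in order of creation, with the seed nodes first. The set $D$ is an initial segment of this list, and its nodes are *sealed*. The first unsealed node is *active*.

**Definition 2.3.** An embedding $\iota$ of $F$ in $H$ is an injective map on nodes that preserves edges. It lies *over* the site $\sigma$ if $\iota(F_0)=\sigma$. It is *tight* if

$$\deg_H(\iota y)=\deg_F(y)\qquad\text{for all }y\in D.$$

Let $A_\sigma(F,D)$ be the event that some tight embedding over $\sigma$ has an all-red image. The *mass* of the state is

$$M_\theta(F,D)=\sum_{\sigma}\mathbb P_\theta\big(A_\sigma(F,D)\big).$$

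A site is *live* if some tight embedding lies over it. An *extension* of $F$ adds one edge at the active node. The other end is either an unsealed non-neighbor or a new node. A new node is appended to the list, and the active node is its *parent*. There are at most $|V(F)|$ extensions.

### 2.4 Growing the Explanation

Algorithm 1 keeps the mass at the intermediate probability $r$ at least $1/2$. It seals a node only when no edge can be added there.

**Algorithm 1: Grow and Seal**

```
Input:  network H, seed F0, probability r
Output: a connected graph F
F ← F0;  D ← ∅
loop
    x ← the active node
    if some extension F' has M_r(F', D) ≥ 1/2 then  F ← F'
    else if M_r(F, D ∪ {x}) ≥ 1/2 then              D ← D ∪ {x}
    else return F
```

By Property 1, the initial mass is at least $1$. Hence every visited state has mass at least $1/2$. In particular, its graph embeds in $H$, so the algorithm terminates.

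There is always an active node. If all nodes were sealed, the image of a tight embedding would be a whole component. The mass would then be at most $Jm\max_{n'\ge n_0}n'r^{n'-1}$, which is below $1/2$ for large $n_0$.

Call a visited state *stuck* if none of its extensions has mass at least $1/2$. Thus each sealed node is active in exactly one stuck state, and the final state is also stuck.

Give seed nodes depth $0$, and give each other node the depth of its parent plus one. As in breadth-first search, the list is sorted by depth and adjacent nodes differ in depth by at most one. So depth equals distance from the seed in $F$.

Suppose the active node has depth $i$. The *core* consists of the seed and all edges of $F$ with an endpoint of depth less than $i$. It is connected, its nodes are those of depth at most $i$, and it does not change while $i$ stays fixed. We write $k$ for its number of edges and put

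$$W=(\Delta+1)(k+1).$$

For a site $\sigma$, let $V_j(\sigma)$ be the set of nodes within distance $j$ of $\sigma$ in $H$. Let $E_0(\sigma)$ be the edge set of $\sigma$. For $j\ge1$, let $E_j(\sigma)$ be the set of edges of $H$ that meet $V_{j-1}(\sigma)$.

**Lemma 2.4.** *Every visited state satisfies the following.*

*(a) A tight embedding over $\sigma$ maps the nodes of depth at most $j$ onto $V_j(\sigma)$, for each $j\le i$. It maps the core edges onto $E_i(\sigma)$, and all edges of $F$ into $E_{i+1}(\sigma)$.*

*(b) If $\sigma$ is live, then $|V_{i+1}(\sigma)|\le W$ and $|E_{i+1}(\sigma)|\le W$. Also $|V(F)|\le W$.*

*(c) If $k=0$, then $\Delta>\Delta_0$ and $F$ is a star centered at the active node. If this state is stuck, the star has at least $\lfloor r\Delta\rfloor$ leaves.*

*(d) If $k>0$, then $k\ge \frac r2\max\{\Delta,\Delta_0\}$. In particular, $W\le(2k/r+1)(k+1)$.*

**Proof.** (a) Use induction on $j$; the case $j=0$ is the definition. For $j<i$, all nodes of depth at most $j$ are sealed. So the edges at these nodes are mapped onto the edges that meet $V_j(\sigma)$. This gives the claim for $j+1$ and the claim about the core. Finally, every edge of $F$ has an endpoint of depth at most $i$.

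(b) The core is connected, so $|V_i(\sigma)|\le k+1$ by (a). The first two bounds follow. The third holds because some site is live.

(c) The core has no edges only when the seed is a single node that is still active. Every extension then adds a leaf. The median of $\mathrm{Bin}(\Delta,r)$ is at least $\lfloor r\Delta\rfloor$ [11]. So one node of degree $\Delta$ already contributes mass at least $1/2$ to every star with at most $\lfloor r\Delta\rfloor$ leaves.

(d) If $\Delta\le\Delta_0$, the core contains the seed, so $k\ge\Delta_0$. Otherwise it contains the stuck star from (c), so $k\ge\lfloor r\Delta\rfloor\ge r\Delta/2$. □

Tightness is only a device of the analysis. An instance may contain the output through any embedding. The next lemma accounts for all of them.

For a stuck state with active node $x$, let $L_\sigma$ be the event that some all-red tight embedding over $\sigma$ has $\deg_H(\iota x)>\deg_F(x)$. Define the *witness event* $Z_\sigma$ to be $A_\sigma(F,D)$ if the state is final, and $L_\sigma$ otherwise.

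**Lemma 2.5.** *If $H$ contains an all-red copy of the output, then $Z_\sigma$ occurs for some stuck state and some site $\sigma$. Moreover, every stuck state satisfies*

$$\sum_\sigma\mathbb P_r(Z_\sigma)\le W^2/r.\tag{2}$$

**Proof.** Let $\iota$ be an all-red embedding of the output, lying over $\sigma$. If $\iota$ is tight for the final state, the final witness event occurs. Otherwise, let $x$ be the first sealed node whose image has larger degree than $x$. No edge is added at a node after it is sealed. Hence the restriction of $\iota$ shows that $L_\sigma$ occurs for the stuck state in which $x$ was active.

For (2), fix a stuck state and a live site $\sigma$. Let $B_\sigma$ be the union of the events $A_\sigma(F',D)$ over all extensions $F'$.

Suppose $L_\sigma$ occurs through $\iota$. Then some edge $e\in E_{i+1}(\sigma)$ at $\iota x$ is not in the image. The other end of $e$ is not the image of a neighbor of $x$, because $H$ is simple. It is not the image of a sealed node, by tightness. So adding $e$ gives a tight embedding of an extension, and coloring $e$ red makes $B_\sigma$ occur.

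For a fixed edge $e$, the probability that $B_\sigma$ occurs after $e$ is colored red is $\mathbb P_r(B_\sigma\mid e\text{ red})\le\mathbb P_r(B_\sigma)/r$. There are at most $W$ choices of $e$. There are at most $W$ extensions, each of mass below $1/2$. Therefore

$$\sum_\sigma\mathbb P_r(L_\sigma)\le\frac Wr\sum_{F'}M_r(F',D)\le\frac{W^2}{2r}.$$

In the final state, $A_\sigma(F,D)\subseteq L_\sigma\cup A_\sigma(F,D\cup\{x\})$ and $M_r(F,D\cup\{x\})<1/2$. This gives (2) there as well. □

To prove large support, we must also exclude a bottleneck through which many live sites pass. Let $B(u,\ell)$ be the set of nodes within distance $\ell$ of $u$.

**Lemma 2.6.** *Let $W\ge\Delta+1$ and let $z$ be a node. At most $W^{3+\log_2W}$ nodes $u$ in the component of $z$ satisfy $|B(u,\mathrm{dist}(u,z))|\le W$.*

**Proof.** Take a shortest path $z=z_0,z_1,\dots,z_\ell=u$. It lies in the ball, so there are at most $W$ possible values of $\ell$. If $\ell\geq1$, there are at most $W$ choices of $z_1$. For $1\le j<\ell$, the ball $B(z_j,j)$ is contained in $B(u,\ell)$, so it has at most $W$ nodes. It also contains $z_{\min\{2j,\ell\}}$. Hence $u$ is specified by at most $1+\log_2W$ further choices, each from at most $W$ options. □

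We can now prove the main result.

**Theorem 2.7.** *For all $0<p<q<1$, $\varepsilon\in(0,1)$ and $J\ge1$, there are constants $C$ and $n_0$ with the following property. Let $H$ have at most $J$ components, each with at least $n_0$ nodes. Then $H$ has a connected subgraph $F$ such that*

$$\mathbb P_p(F)\le\varepsilon,\qquad \mathbb P_q(F)\ge1-\varepsilon,\qquad |F|\le(1+\varepsilon)\log_{1/p}n+C\Delta .$$

**Proof.** Let $F$ be the output of Algorithm 1. In any visited state, the events $A_\sigma$ and $L_\sigma$ are increasing. By Lemma 2.4(a), they force the $k$ edges of $E_i(\sigma)$ to be red. Conditioning on these edges shows that, for either event $Z$,

$$\theta\mapsto\theta^{-k}\,\mathbb P_\theta(Z)\quad\text{is non-decreasing.}\tag{3}$$

In the first two parts below, implicit constants depend only on $p,q,r$.

**Denial.** We bound the probabilities of all witness events under $\mathbb P_p$.

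First consider the stuck states with $k>0$. Different active depths give different values of $k$, and at most $k+1$ stuck states share a given value. By (2), (3) and Lemma 2.4(d), their total contribution is at most

$$\sum_{k\ge r\Delta_0/2}O(k^5)\,(p/r)^k.$$

This is at most $\varepsilon/2$ when $\Delta_0$ is large.

At most one stuck state has $k=0$. It is a star with $t\ge r\Delta-1$ leaves, and then $\Delta>\Delta_0$. Its witness event at a node $v$ depends only on the edges at $v$ and requires at least $t$ of them to be red. On each such coloring of these edges, the likelihood ratio of $\mathbb P_p$ to $\mathbb P_r$ is at most

$$\Big(\frac pr\Big)^t\Big(\frac{1-p}{1-r}\Big)^{\Delta-t}=O(e^{-\kappa\Delta}),\qquad \kappa=r\ln\frac rp+(1-r)\ln\frac{1-r}{1-p}>0.$$

By (2), this state contributes $O(\Delta^2e^{-\kappa\Delta})$, which is at most $\varepsilon/2$ when $\Delta_0$ is large. Lemma 2.5 now gives $\mathbb P_p(F)\le\varepsilon$.

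**Support.** From now on, $(F,D)$ is the final state, so $M_r(F,D)\ge1/2$. Suppose the live sites can be split into at most $Q$ groups so that the events $A_\sigma$ within each group are mutually independent. One group carries at least a $1/Q$ fraction of the mass. Hence

$$1-\mathbb P_q(F)\le\exp\big(-M_q(F,D)/Q\big).\tag{4}$$

*Case i. $k>0$.* By (3), $M_q(F,D)\ge\frac12(q/r)^k$.

Say that live sites $\sigma,\sigma'$ *conflict* if $V_{i+1}(\sigma)$ and $V_{i+1}(\sigma')$ share a node $z$. In that case, let $u$ be a node of $\sigma'$ nearest to $z$. The ball $B(u,\mathrm{dist}(u,z))$ lies in $V_{i+1}(\sigma')$, so it has at most $W$ nodes.

Given $\sigma$, there are at most $W$ choices of $z$. Lemma 2.6 bounds the choices of $u$, and at most $m$ sites contain $u$. So $\sigma$ conflicts with at most

$$Q=m\,W^{4+\log_2W}\le(q/r)^{k/2}\,e^{O(\log^2(k+1))}$$

live sites, itself included. Here we used Property 2 and Lemma 2.4(d).

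Greedy coloring gives at most $Q$ conflict-free groups. Within a group, the events depend on disjoint edge sets $E_{i+1}(\sigma)$ and are independent. Thus $M_q(F,D)/Q\to\infty$ as $k\to\infty$. Since $k\ge r\Delta_0/2$, the right side of (4) is at most $\varepsilon$ when $\Delta_0$ is large.

*Case ii. $k=0$.* Now $F$ is a star with $t$ leaves, and $\Delta>\Delta_0$. Choose $r'\in(r,q)$ so close to $q$ that

$$\gamma=r'\ln\frac qr+(1-r')\ln\frac{1-q}{1-r}>0.$$

This is possible because the expression at $r'=q$ is a positive relative entropy.

If $t\le r'\Delta$, Hoeffding's inequality shows that a node of degree $\Delta$ has at least $t$ red edges with probability at least $1-e^{-2(q-r')^2\Delta}$.

If $t>r'\Delta$, consider a coloring of the edges at one node with at least $t$ red edges. Its likelihood ratio of $\mathbb P_q$ to $\mathbb P_r$ is at least $e^{\gamma\Delta}$. Hence $M_q(F,D)\ge e^{\gamma\Delta}/2$. A proper coloring of the nodes of $H$ gives (4) with $Q=\Delta+1$.

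In both situations, $\mathbb P_q(F)\ge1-\varepsilon$ when $\Delta_0$ is large. We now fix $\Delta_0$, and then $n_0$.

**Size.** Let $T$ consist of the seed edges and all edges of $F$ that meet $D$. Every other edge meets the active node, so $|F|\le|T|+\Delta$. Also $k\le|T|$. For a tight embedding over $\sigma$, the edge set $\iota(T)$ is determined by the node set $\iota(D)$. We count the possible sets $\iota(D)$ for a fixed $\sigma$.

Let $y_i$ be the active node, and let $y_j$ be its ancestor of depth $j$. Let $D_j$ be the set of nodes listed before $y_j$, so that $D_i=D$. Let $w_j$ be the number of nodes of depth $j$. By Lemma 2.4(a), the pair $(\iota(D_j),\iota y_j)$ takes at most $w_j2^{w_j}\le4^{w_j}$ values.

For $j<i$, the set $D_{j+1}$ consists of the seed nodes, the children of nodes in $D_j$, and some children of $y_j$. Every neighbor of a node in $D_j$ already existed when that node was sealed. So the first two groups together equal $V(F_0)\cup N_F(D_j)$, where $N$ denotes the set of neighbors. By tightness,

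$$\iota(D_{j+1})=V(\sigma)\cup N_H(\iota(D_j))\cup Y\qquad\text{for some }Y\subseteq N_H(\iota y_j).$$

Also $\iota y_{j+1}\in N_H(\iota y_j)$. Thus each pair at depth $j$ allows at most $\Delta2^\Delta\le4^\Delta$ pairs at depth $j+1$. For every $j\le i$, it follows that $\iota(D)$ takes at most $4^{w_j+(i-j)\Delta}$ values.

If $i<R$, take $j=0$. Otherwise, since $w_1+\dots+w_i\le k$, some $j\in(i-R,i]$ has $w_j\le k/R$. There are at most $nm$ sites, so in either case

$$\frac12\le M_r(F,D)\le nm\cdot4^{|V(F_0)|+k/R+R\Delta}\cdot r^{|T|}.$$

Both $m$ and $|V(F_0)|$ are bounded by constants. Taking logarithms and using $k\le|T|$ and (1) gives the required bound on $|F|$. □

Lv and Chen define support and denial through the classes *predicted* by the model. Our pattern does not depend on the model, so it serves all accurate models at once.

**Corollary 2.8.** *On every sufficiently large connected network, there is an $\varepsilon$-discriminative pattern $s$ with at most $(1+\varepsilon)\log_{1/p}n+O(\Delta)$ edges that has the following properties.*

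*(a) Every classifier $\phi$ with error probability at most $\eta$ satisfies*

$$\Pr[s\sqsubseteq g,\ \phi(g)=0]+\Pr[s\not\sqsubseteq g,\ \phi(g)=1]\le\varepsilon+\eta.$$

*(b) The Bayes-optimal GNN, whose logit is the sum of $\ln(\mu_1(\lambda_e)/\mu_0(\lambda_e))$ over the edge labels $\lambda_e$, gives $s$ a score of at least $1-\varepsilon$.*

**Proof.** Apply Theorem 2.7 with a small $\varepsilon'\le\varepsilon$, and color $F$ red. The test "$s\sqsubseteq g$" errs with probability at most $\varepsilon$. It can disagree with $\phi$ only when one of the two errs, which proves (a).

The logit in (b) is computed by one message-passing layer with sum pooling. Its score on $s$ is $1/(1+(p/q)^{|s|})$. Since $p^{|s|}\le\mathbb P_p(F)\le\varepsilon'$, this score is at least $1-\varepsilon$ when $\varepsilon'$ is small. □

Thus, for this GNN, one explanation nearly meets all four goals of [12] together: fidelity, support, denial and list size.

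Theorem 2.7 also has a purely probabilistic consequence. Apply it with $p=\theta-1/j$, $q=\theta+1/j$ and $\varepsilon=1/j$, where $j$ grows slowly enough.

**Corollary 2.9.** *Let $H_1,H_2,\dots$ be connected graphs whose orders tend to infinity, and let $\theta\in(0,1)$. There are connected subgraphs $F_t\subseteq H_t$ such that $\mathbb P_{\theta'}(F_t)$ tends to $0$ for every $\theta'<\theta$ and to $1$ for every $\theta'>\theta$.*

## 3 THEORETICAL EVALUATION

We assess the theorem through three questions.

1) Could a smaller pattern work?
2) What changes if the dataset contains several networks?
3) Is independence of the labels needed?

### 3.1 Size of the Explanation

Let $a=\min_{\lambda\in\Sigma}\mu_0(\lambda)$. Call a pattern *feasible* if its underlying graph embeds in $H$. An infeasible pattern has no support.

**Proposition 3.1.** *(a) If $H$ is vertex-transitive, every feasible pattern with $k\le(1-\delta)\log_{1/a}n$ edges occurs in class 0 with probability at least $1-\exp(-n^\delta/(k+1)^2)$.*

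*(b) If $H$ is a complete $d$-ary tree with $d\ge4a^{-2}\ln n$, then with probability at least $1-|\Sigma|/n$ a class-0 instance contains every feasible pattern with at most $ad/2$ edges.*

**Proof.** (a) The underlying graph has $v\le k+1$ nodes. Take a maximal family of $N$ node-disjoint copies of it. The image of a fixed copy under a uniformly random automorphism meets this family with probability at most $Nv^2/n$. By maximality, this probability is $1$, so $N\ge n/v^2$. The copies independently carry the required labels, each with probability at least $a^k\ge n^{\delta-1}$.

(b) By Hoeffding's inequality, every internal node has at least $ad/2$ child edges of each label, except with probability at most $n|\Sigma|e^{-a^2d/2}\le|\Sigma|/n$. A feasible pattern can be rooted so that its height is at most that of $H$. It can then be embedded greedily from the root downward. □

Part (b) shows that the term linear in $\Delta$ cannot be removed. Part (a) matches the logarithmic term whenever $a=p$, for example with two labels and $p\le1/2$. In that case, for every fixed $\varepsilon\in(0,1)$, the smallest $\varepsilon$-discriminative pattern has

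$$(1+o(1))\log_{1/p}n$$

edges on every connected vertex-transitive network of degree $o(\log n)$. Cycles, tori of fixed dimension and bounded-degree Cayley expanders therefore have the same answer. Using many smaller patterns does not help, since each has almost full denial.

### 3.2 Several Networks

Suppose each instance first picks one of $J$ connected networks uniformly at random, independently of its class.

**Proposition 3.2.** *Fix $J$ and $0<\varepsilon<1/J$. If all the networks are large enough, some pattern has class-0 probability at most $\varepsilon$ and class-1 probability at least $(1-\varepsilon)/J$.*

*Conversely, there are arbitrarily large networks for which all patterns of class-0 probability at most $\varepsilon$ together cover at most a $1/J$ fraction of class 1.*

**Proof.** Apply Theorem 2.7 to the disjoint union, with error $\varepsilon^J$. Under $\mathbb P_p$, each component contains the pattern with probability at most $\varepsilon$. Under $\mathbb P_q$, the product of the $J$ probabilities of absence is at most $\varepsilon^J$. So one of them is at most $\varepsilon$.

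For the converse, take any $J-1$ paths. Add a path so long that each labeled path fitting in one of the others occurs in it with class-0 probability greater than $J\varepsilon$. A pattern of class-0 probability at most $\varepsilon$ can then occur only on the last network. □

### 3.3 Dependent Labels

Containing an all-red pattern is an increasing event. Suppose that, in some order of the edges, each edge is red with conditional probability at least $q$ in the target class, given the earlier labels. Suppose the corresponding probabilities are at most $p$ in every other class. Coupling the edges one at a time with $\mathbb P_q$ and $\mathbb P_p$ shows that the same pattern keeps both guarantees of Theorem 2.7. Under these conditions, the labels may be dependent and non-identically distributed, and there may be any number of other classes.

## 4 RELATED WORK

**Global explanations of GNNs.** XGNN [18] generates graphs with high model scores. Glocal [13] and DAG-Explainer [12] work with subgraphs mined by gSpan [17]. Support, denial and the observation that motivates our question come from [12]. Its guarantee compares the selected list with the best list of candidates. It does not address whether a good candidate exists.

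**Patterns in particular networks.** The closest precedents treat one family of networks at a time. They include runs in a sequence [7], cubes in a randomly labeled lattice [5] and cliques in a random graph [3]. Arias-Castro and Grimmett [1] use the largest open cluster of a grid as a test statistic. Such arguments start from a shape or statistic suited to the network. To our knowledge, a separating pattern was not known to exist on arbitrary connected networks, even at bounded degree.

**General threshold theorems.** Friedgut and Kalai [8] obtain sharp thresholds for increasing events invariant under a transitive group of coordinates. An arbitrary network has no such symmetry, and Case 3 shows that some of its patterns have coarse thresholds. The Park–Pham theorem [16] needs no symmetry, but its logarithmic loss prevents it from separating two arbitrary constant probabilities. Work on expanders [2], transitive graphs [6] and general finite graphs [4] concerns the emergence of large components. Mossel et al. [14] study sharp thresholds for inferring a subgraph planted in a random graph. Our problem runs in the opposite direction: the threshold is prescribed and the subgraph must be found.

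**Tools.** Forcing one edge open, and counting connected sets by their boundary, are standard in percolation [9]. Splitting dependent variables into independent groups is also standard [10]. The choice of scale in Section 6.1 is the usual pigeonhole argument for a subadditive quantity.

## 5 CONCLUSION

Sharing one large connected network does not prevent two classes from having data-aware explanations. Any fixed difference between their edge-label laws is exposed by a single connected pattern with $O(\Delta+\log n)$ edges, and this order is optimal. The obstacles that remain include a fixed cap on candidate size and variation among the networks in the dataset. Our lower bounds quantify both.

## 6 SUPPLEMENTARY MATERIAL

### 6.1 Proof of Lemma 2.2

Assume $\Delta\le\Delta_0$. The seed will be a thick neighborhood of a path, with nearly as many edges as such a neighborhood can have.

Put $\delta=\frac12\ln(q/r)$. Choose an integer $\rho\ge2$ with $4\ln(e\rho)/\rho\le\delta/2$, and put $b=\Delta_0^{\rho+1}$. Every ball of radius $\rho$ has at most $b$ nodes.

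For a path $P$ in $H$, let $\Gamma(P)$ be the subgraph formed by the edges with an endpoint at distance less than $\rho$ from $P$. It is connected and contains $P$. Let $\Phi(\ell)$ be the maximum of $|\Gamma(P)|$ over paths with $\ell\ge2$ nodes. Whenever such a path exists,

$$1/2\le\Phi(\ell)/\ell\le b.\tag{5}$$

**Choosing a scale.** Fix $\ell_0>\Delta_0$ with $b\rho\le e^{\delta(\ell_0-1)/2}$. Define

$$\ell_{t+1}=N_t\ell_t,\qquad N_t=\big\lceil2\tau_t(b\ell_t+1)\,r^{-b\ell_t}\big\rceil,$$

where $\tau_t$ is the number of isomorphism types of connected graphs with at most $b\ell_t$ edges. Choose $t^*$ with $b(1-\frac1{2\rho})^{t^*}<\frac12$. None of these numbers depends on $H$.

Since the degrees are bounded, $H$ has a path with $\ell_{t^*}$ nodes once $n_0$ is large. By (5), some $t<t^*$ satisfies

$$\frac{\Phi(\ell_{t+1})}{\ell_{t+1}}\ge\Big(1-\frac1{2\rho}\Big)\frac{\Phi(\ell_t)}{\ell_t}.$$

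Fix this $t$ and write $\Phi=\Phi(\ell_t)$.

**Properties 1 and 3.** Cut a path attaining $\Phi(\ell_{t+1})$ into $N_t$ node-disjoint paths with $\ell_t$ nodes each. Their graphs $\Gamma$ cover the graph $\Gamma$ of the long path. Hence the non-negative deficits $\Phi-|\Gamma(P)|$ of these pieces have average at most $\Phi/(2\rho)$. By Markov's inequality, at least half of the pieces satisfy

$$|\Gamma(P)|\ge(1-1/\rho)\Phi.\tag{6}$$

Each such graph has at most $b\ell_t+1$ nodes, so it arises from at most that many pieces. Therefore one isomorphism type $F_0$ among them has at least

$$\frac{N_t}{2\tau_t(b\ell_t+1)}\ge r^{-b\ell_t}\ge r^{-|F_0|}$$

distinct copies. Moreover, $\Delta_0\le\ell_0-1\le|F_0|\le b\ell_{t^*}$.

**Property 2.** Identify $F_0$ with $\Gamma(P)$ for one piece $P$ satisfying (6). Let $\sigma$ be any site containing a given node $z$, and let $P'$ be the image of $P$ under an isomorphism $F_0\to\sigma$.

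A shortest path of length less than $\rho$ from a node to $P$ lies in $\Gamma(P)$. Hence $\sigma\subseteq\Gamma(P')$. Since $|\Gamma(P')|\le\Phi$, inequality (6) shows that $\sigma$ omits at most $\Phi/\rho$ edges of $\Gamma(P')$. So a given graph $\Gamma(P')$ accounts for at most

$$K=\sum_{j\le\Phi/\rho}\binom\Phi j\le(e\rho)^{\Phi/\rho}$$

sites. It remains to count the possible graphs $\Gamma(P')$.

For $0\le j<\rho$, let $U_j$ be the set of nodes within distance $j$ of $P'$. The edge boundaries of these $\rho$ sets are disjoint and lie in $\Gamma(P')$. So some $U_j$ has at most $\Phi/\rho$ boundary edges. This set is connected, meets at most $\Phi$ edges, and contains a node $u$ within distance $\rho$ of $z$. The pair $(j,U_j)$ determines $\Gamma(P')$, which consists of the edges with an endpoint at distance less than $\rho-j$ from $U_j$.

Given $u$, encode $U_j$ by exploring it from $u$. Using a fixed order of the edges, repeatedly examine the first unexamined edge at a discovered node. Write $1$ if it leaves $U_j$. Otherwise write $0$ and discover its endpoints. Pad the result with zeros to length $\Phi$. The string determines $U_j$ and has at most $\Phi/\rho$ ones, so there are at most $K$ possibilities.

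There are at most $b$ choices of $u$ and $\rho$ choices of $j$. Since $\Phi\le2|F_0|$ by (6), we conclude that

$$m\le b\rho K^2\le e^{\delta|F_0|/2}\exp\!\Big(\frac{4\ln(e\rho)}{\rho}|F_0|\Big)\le e^{\delta|F_0|}=(q/r)^{|F_0|/2}.\qquad\square$$

### 6.2 Discussion

**Scope of the model.** Our model keeps the feature of the Highschool dataset that prompted the question, namely a common topology with different label laws. It is not the stopped epidemic simulation used to build that dataset. The constant $n_0$ from Section 6.1 is also extremely large, so the theorem makes no numerical prediction for the small graphs in that dataset.

**Recognition by other GNNs.** Corollary 2.8(b) cannot hold for every accurate GNN. On a connected $d$-regular network, subtract a large multiple of $\sum_v(d-\deg v)$ from the Bayes logit. The resulting GNN is unchanged on all instances, but it assigns every connected proper subgraph to class 0.

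**Other label models.** The single-pattern statement fails for node labels. On a large star with two node labels, every feasible pattern either occurs in both classes with high probability or prescribes the label of the hub. For edge labels with three or more classes, we leave open the case in which no label is more likely in the target class than in all the others.
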